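# Inference under Staggered Adoption: A Short Proof of the Coverage Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the units of a panel adopt a treatment at different times, their untreated outcomes form a matrix with missing blocks. Xia, Yan and Wainwright constructed confidence intervals for the missing entries under a low-rank model with heteroskedastic noise, and established a non-asymptotic coverage guarantee. We give a short, self-contained proof of this guarantee under slightly weaker conditions. We write the estimate as a weighted sum over control units, with weights that solve a balancing equation. This gives an exact four-term formula for the error. One lemma about a single truncated SVD then controls both this formula and the variance estimate. The only outside results used are classical perturbation and concentration inequalities and the Berry–Esseen theorem.

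## 1 Introduction

In a panel of $N$ units followed over $T$ periods, a treatment has *staggered adoption* if units start it at different times and never stop. To measure its effect on a given unit, one must impute the outcome that the unit would have had without treatment. When the mean untreated outcomes form a low-rank matrix, this is a matrix completion problem [Ath+21]. A spectral method for it goes back to Bai and Ng [BN21], and was analyzed entry by entry by Yan and Wainwright [YW24]. Xia, Yan and Wainwright [XYW24] equipped it with confidence intervals that allow for heteroskedastic noise. Their main theorem bounds the coverage error of these intervals. It does not require a bounded condition number or blocks of comparable size.

The existing proof has two layers. The first is an expansion of the estimated singular vectors, and then of the estimator, obtained in [YW24] for Gaussian noise by a "leave-one-block-out" analysis. The second, in [XYW24], carries this expansion over to sub-Gaussian noise and compares the estimated and true variances summand by summand. Later work treats neighboring problems. Bordino, Berrett and Klopp [BBK26] replace the leave-one-block-out step with bounds for Haar matrices, and obtain mean-squared error guarantees under i.i.d. Gaussian noise with constants that depend on the condition number. Agarwal et al. [ADSS26] obtain heteroskedastic intervals for a different estimator, with a different variance estimate. We know of no other proof of the coverage theorem.

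This paper gives a proof that needs neither layer. It rests on three observations.

1. The estimated weights satisfy an exact balancing equation. The resulting error identity replaces the expansion of the estimator.
2. The signal in the control units is a fixed linear image of the signal in all units. A one-line norm bound based on this fact replaces the leave-one-block-out analysis.
3. The estimated standard error is a Euclidean norm. It can therefore be handled by the triangle inequality, with only an $\ell_2$ bound on the error in the weights.

Several ingredients are borrowed. The linear approximation to the error and the division of the proof into three lemmas follow [YW24; XYW24]. Describing a missing entry through unit weights and time weights is standard in the synthetic control literature (e.g., [Ark+21; SDSY23; ADSS26]). Our bound on the weights is the usual perturbation argument for minimum-norm solutions [Wed73]. We also make one ordinary leave-one-out comparison per SVD, a device taken from the literature on spectral methods (e.g., [AFWZ20; CCFM21; ZZ22]).

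Section 2 sets up the model. Section 3 describes the intervals, rewrites them in terms of weights, and states the guarantee informally. Section 4 contains some closing remarks. The precise theorem and its complete proof are in Appendix A.

## 2 Background and problem formulation

The procedure of [XYW24] assigns each missing entry of a staggered design to a sub-problem with a *four-block* pattern, and computes its interval within that sub-problem. Their theorem is stated for this pattern, and so is ours. The first $N_1$ units are never treated, and the others are treated after period $T_1$. We observe
$$
Y=\begin{bmatrix}Y_a&Y_b\\ Y_c&?\end{bmatrix}
=\begin{bmatrix}M^\star_a+E_a&M^\star_b+E_b\\ M^\star_c+E_c&?\end{bmatrix},
\qquad Y_a\in\mathbb R^{N_1\times T_1}. \tag{1}
$$
Throughout, we fix a target entry $M^\star_{i,t}$ with $i>N_1$ and $t>T_1$.

**Low-rank model.** The matrix $M^\star\in\mathbb R^{N\times T}$ has rank $r$, with compact SVD $U^\star\Sigma^\star V^{\star\top}$ and smallest nonzero singular value $\gamma_r^\star$. We write $U_1^\star$ for the first $N_1$ rows of $U^\star$, and $V_1^\star$ for the first $T_1$ rows of $V^\star$.

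**Noise.** The observed noise entries $E_{k,s}$ are independent and have mean zero. Their variances are $\sigma_{k,s}^2$, and $\|E_{k,s}\|_{\psi_2}\le K\sigma_{k,s}$ for a constant $K$. We set $\sigma_{\max}=\max\sigma_{k,s}$ and $\sigma_{\min}=\min\sigma_{k,s}$.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. We write $s_j(\cdot)$ for the $j$-th largest singular value, $\circ$ for the entrywise product, and $\mathbf 1_j$ for the $j$-th coordinate vector. Finally, $\xi=\log(N+T)$, which exceeds $1$.

## 3 Confidence intervals and their coverage

### 3.1 Construction of the intervals

Compute the rank-$r$ truncated SVDs
$$
\widehat U\,\Sigma_{\rm left}V_{\rm left}^\top\ \text{ of }\ Y_{\rm left}=\begin{bmatrix}Y_a\\ Y_c\end{bmatrix},
\qquad
U_{\rm upper}\Sigma_{\rm upper}\widehat V^\top\ \text{ of }\ Y_{\rm upper}=[\,Y_a\ \ Y_b\,].
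$$
Let $\widehat M_c$ be the lower block of the first, and $\widehat M_b$ the right block of the second. The residuals on these blocks are $\widehat E_c=Y_c-\widehat M_c$ and $\widehat E_b=Y_b-\widehat M_b$. Entries of a block keep their indices from the full matrix. With $\widehat U_1$ and $\widehat V_1$ the first $N_1$ and $T_1$ rows of $\widehat U$ and $\widehat V$, define
$$
\hat a=\widehat U_1(\widehat U_1^\top\widehat U_1)^{-1}\widehat U_{i,\cdot}^\top\in\mathbb R^{N_1},
\qquad
\hat b=\widehat V_1(\widehat V_1^\top\widehat V_1)^{-1}\widehat V_{t,\cdot}^\top\in\mathbb R^{T_1}. \tag{2}
$$
The point estimate, variance estimate and interval of [XYW24] are
$$
\widehat M_{i,t}=\hat a^\top(\widehat M_b)_{\cdot,t},
\qquad
\widehat\gamma_{i,t}=\sum_{k\le N_1}\widehat E_{k,t}^2\,\hat a_k^2+\sum_{s\le T_1}\widehat E_{i,s}^2\,\hat b_s^2,
$$
$$
\mathsf{CI}^{(1-\alpha)}_{i,t}=\Big[\widehat M_{i,t}\pm\Phi^{-1}(1-\alpha/2)\,\widehat\gamma_{i,t}^{1/2}\Big],
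$$
where $\Phi$ is the standard normal CDF. If an inverse in (2) does not exist, the interval may be defined arbitrarily.

### 3.2 Reformulation in terms of weights

The population versions of the weights (2) are
$$
a=U_1^\star(U_1^{\star\top}U_1^\star)^{-1}U_{i,\cdot}^{\star\top},
\qquad
b=V_1^\star(V_1^{\star\top}V_1^\star)^{-1}V_{t,\cdot}^{\star\top}. \tag{3}
$$
Write $A=M_a^\star=U_1^\star\Sigma^\star V_1^{\star\top}$. Let $x\in\mathbb R^{T_1}$ be row $i$ of $Y_c$, and let $y\in\mathbb R^{N_1}$ be column $t$ of $Y_b$. Denote their noise parts by $e$ and $f$. Substituting (3) gives
$$
x=A^\top a+e,\qquad y=Ab+f,\qquad M^\star_{i,t}=a^\top Ab. \tag{4}
$$

Let $P$ and $Q$ be the orthogonal projections onto the column spaces of $U_1^\star$ and $V_1^\star$. These are the column and row spaces of $A$, and $Pa=a$, $Qb=b$. Their estimates are $\widehat P=U_{\rm upper}U_{\rm upper}^\top$ and $\widehat Q=V_{\rm left}V_{\rm left}^\top$. The two truncated SVDs equal $Y_{\rm left}\widehat Q$ and $\widehat PY_{\rm upper}$. Hence the residuals in row $i$ and column $t$ are $\hat e=(I-\widehat Q)x$ and $\hat f=(I-\widehat P)y$, and
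$$
\widehat M_{i,t}=\hat a^\top\widehat Py,
\qquad
\widehat\gamma_{i,t}^{1/2}=\big\|(\hat a\circ\hat f,\ \hat b\circ\hat e)\big\|. \tag{5}
$$

### 3.3 Coverage guarantees

**Theorem 1** (Informal; see Theorem 2 for the general statement). *Suppose that the rank, incoherence and noise ratio are bounded, that the sub-blocks are well-conditioned, and that $\gamma_r^\star\gtrsim\sqrt{NT}$. If the target row or column has leverage of typical size, then*
$$
\mathbb P\big[\mathsf{CI}^{(1-\alpha)}_{i,t}\ni M^\star_{i,t}\big]
=1-\alpha+O\bigg(\frac{\sqrt\xi+\sigma_{\max}\,\xi}{\sqrt{\min\{N_1,T_1\}}}\bigg).
$$

**Idea of the proof.** We compare $\widehat M_{i,t}-M^\star_{i,t}$ and $\widehat\gamma_{i,t}^{1/2}$ with
$$
Z=a^\top f+b^\top e
\qquad\text{and}\qquad
S=\big\|(a\circ f,\ b\circ e)\big\|. \tag{6}
$$
Here $Z$ is a sum of small independent terms and $S^2$ is the sum of their squares, so $Z/S$ is nearly standard normal.

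The weights $\hat a$ satisfy the balancing equation $\hat a^\top Y_av=x^\top v$ for every $v$ in the range of $\widehat Q$. We apply it to the vector $v$ in this range for which $Av=Ab$. The signal then cancels, apart from one term in which $A$ appears only through $(I-\widehat P)A$. That matrix is no larger than the noise, which is why the condition number never enters.

## 4 Discussion

Besides being shorter, the argument gives a little more than the original theorem. It needs fewer logarithmic and rank factors in the signal-to-noise conditions, and it needs a lower bound on the noise variances only in the target row and column. It also uses the dimension condition exactly as stated in [XYW24], with one logarithmic factor, whereas the variance analysis there invokes a second. We have not treated general bilinear forms of the missing block, for which [XYW24] sketches an extension.

## Appendix A. The coverage theorem

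### A.1 Precise statement

As in [XYW24], we assume that the top sub-blocks are well-conditioned and that the singular vectors are incoherent. That is, for constants $c_\ell,c_u>0$ and a parameter $\mu\ge1$,
$$
c_\ell\tfrac{N_1}{N}I_r\preceq U_1^{\star\top}U_1^\star\preceq c_u\tfrac{N_1}{N}I_r,
\qquad
c_\ell\tfrac{T_1}{T}I_r\preceq V_1^{\star\top}V_1^\star\preceq c_u\tfrac{T_1}{T}I_r, \tag{7a}
$$
$$
\max_k\|U^\star_{k,\cdot}\|\le\sqrt{\mu r/N},
\qquad
\max_s\|V^\star_{s,\cdot}\|\le\sqrt{\mu r/T}. \tag{7b}
$$
Define the inverse signal-to-noise ratio and the noise ratio by
$$
\rho=\frac{\sigma_{\max}}{\gamma_r^\star}\sqrt{\frac{NT}{\min\{N_1,T_1\}}},
\qquad
\kappa=\frac{\sigma_{\max}}{\min\{\sigma_{k,t},\,\sigma_{i,s}:\ k\le N_1,\ s\le T_1\}}. \tag{8}
$$

**Theorem 2.** *Assume the model of Section 2 and conditions (7). Let $\delta\in(0,1)$ satisfy*
$$
\min\{N_1,T_1\}\ge\frac{\mu r\xi}{\delta^2}, \tag{9a}
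$$
$$
\rho\le\frac{\delta}{\sqrt{\mu r\xi}},
\qquad
\rho\le\frac{\delta}{r\xi}\max\big\{\sqrt N\,\|U^\star_{i,\cdot}\|,\ \sqrt T\,\|V^\star_{t,\cdot}\|\big\}. \tag{9b}
$$
*Then there is a constant $C$, depending only on $(c_\ell,c_u,K)$, such that for every $\alpha\in(0,1)$,*
$$
\Big|\mathbb P\big[\mathsf{CI}^{(1-\alpha)}_{i,t}\ni M^\star_{i,t}\big]-(1-\alpha)\Big|\le C\kappa\delta. \tag{10}
$$

See Section A.2 for the proof. Theorem 1 follows by taking the smallest $\delta$ allowed by (9).

**Relation to the original statement.** Theorem 2 of [XYW24] assumes (9a), together with (9b) with the larger denominators $\sqrt\mu\,r\xi^2$ and $(r\xi)^{3/2}+r\xi^2$. Its hypotheses therefore imply ours. Its conclusion is a coverage error of $O(\delta+(N+T)^{-10})$, and its proof absorbs the ratio $\sigma_{\max}/\sigma_{\min}\ge\kappa$ into the constants. Thus (10) contains that result.

Some lower bound on the variances is necessary in either statement. Take $N=T=2N_1=2T_1$, let $M^\star$ be the all-ones matrix, and let the only nonzero noise entry be a random sign at position $(1,t)$. All other hypotheses hold with $\delta\to0$ as $N\to\infty$. But the data take only two values, so the coverage probability lies in $\{0,\frac12,1\}$ and cannot approach $\frac34$.

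### A.2 Proof of Theorem 2

We rescale so that $\sigma_{\max}=1$, and write $\lesssim$ for an inequality up to a factor depending only on $(c_\ell,c_u,K)$. We may assume that $\kappa\delta$ is below any fixed constant of this kind, since otherwise (10) is trivial. In particular, $\rho\le\delta$ is small. "With high probability" means with probability $1-O((N+T)^{-10})$.

Recall $Z$ and $S$ from (6), and set
$$
w=\big(\|a\|^2+\|b\|^2\big)^{1/2},\qquad \gamma^\star_{i,t}=\operatorname{var}(Z).
$$
Condition (9b) forces $w>0$, and the definition of $\kappa$ gives $w\le\kappa(\gamma^\star_{i,t})^{1/2}$. The following three lemmas hold under the conditions of Theorem 2, and are proved in Section A.3.

**Lemma 1.** *With high probability, $|\widehat M_{i,t}-M^\star_{i,t}-Z|\lesssim\delta w$.*

**Lemma 2.** *With high probability, $|\widehat\gamma_{i,t}^{1/2}-S|\lesssim\delta w$.*

**Lemma 3.** *The variable $W=Z/(\gamma^\star_{i,t})^{1/2}$ satisfies $\sup_z|\mathbb P(W\le z)-\Phi(z)|\lesssim\kappa\delta$. Moreover, $|S/(\gamma^\star_{i,t})^{1/2}-1|\lesssim\kappa\delta$ with high probability.*

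By these lemmas, there is a deterministic $\epsilon\lesssim\kappa\delta$, which we may assume is at most $1/2$, such that with high probability
$$
\bigg|\frac{\widehat M_{i,t}-M^\star_{i,t}}{(\gamma^\star_{i,t})^{1/2}}-W\bigg|\le\epsilon
\qquad\text{and}\qquad
\bigg|\frac{\widehat\gamma_{i,t}^{1/2}}{(\gamma^\star_{i,t})^{1/2}}-1\bigg|\le\epsilon.
$$
Let $z=\Phi^{-1}(1-\alpha/2)$. On this event,
$$
|W|\le(1-\epsilon)z-\epsilon
\ \Longrightarrow\
M^\star_{i,t}\in\mathsf{CI}^{(1-\alpha)}_{i,t}
\ \Longrightarrow\
|W|\le(1+\epsilon)z+\epsilon.
$$
By the mean value theorem, for every $z\ge0$,
$$
\big|\Phi\big((1\pm\epsilon)z\pm\epsilon\big)-\Phi(z)\big|\le\epsilon\,\Phi'(0)+\epsilon z\,\Phi'(z/2)\le\epsilon .
$$
Lemma 3 therefore shows that both outer events have probability $1-\alpha+O(\kappa\delta)$. Since $(N+T)^{-10}\le\delta$ by (9a), the bound (10) follows. ∎

### A.3 Proof of technical lemmas

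**Standard tools.** Let $G$ be an $n_1\times n_2$ submatrix of the observed noise, and let $v$ be a vector of distinct noise entries. Let $D$ be a matrix that is independent of $v$ and has at most $N+T$ rows. Each of the bounds
$$
\|G\|\lesssim\sqrt{n_1}+\sqrt{n_2}+\sqrt\xi,
\qquad
\|Dv\|\lesssim\sqrt\xi\,\|D\|_{\rm F} \tag{11}
$$
holds with probability at least $1-2(N+T)^{-11}$. The first is [Ver18, Theorem 4.4.5]. The second is Hoeffding's inequality [Ver18, Theorem 2.6.3], applied conditionally to each row of $D$. We use (11) only $O(N+T)$ times, so all its instances hold together with high probability, and we work on this event.

Let $P_X$ and $Q_X$ denote the projections onto the leading $r$ left and right singular vectors of a matrix $X$. Weyl's inequality states that $|s_j(X)-s_j(X')|\le\|X-X'\|$. Wedin's theorem [Wed72] states that if $s_r(X')>s_{r+1}(X)$, then
$$
\max\big\{\|P_X-P_{X'}\|,\ \|Q_X-Q_{X'}\|\big\}
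\le\frac{\max\big\{\|P_{X'}(X-X')\|,\ \|(X-X')Q_{X'}\|\big\}}{s_r(X')-s_{r+1}(X)}. \tag{12}
$$

**Sizes of the weights.** Conditions (7) give
$$
\|a\|\asymp\sqrt{\tfrac{N}{N_1}}\,\|U^\star_{i,\cdot}\|\le\sqrt{\tfrac{\mu r}{N_1}},
\qquad
\max_k\|P\mathbf 1_k\|\lesssim\sqrt{\tfrac{\mu r}{N_1}}, \tag{13}
$$
and likewise for $b$ and $Q$, with $T$, $T_1$ and $V^\star_{t,\cdot}$. Define
$$
\eta=\sqrt{\max\{N_1,T_1\}},
\qquad
\lambda_a=\|a\|+\frac{\sqrt{r\xi}}{\eta},
\qquad
\lambda_b=\|b\|+\frac{\sqrt{r\xi}}{\eta}.
$$
Almost every remainder below is bounded by the single quantity
$$
\rho\eta\lambda_a\lambda_b
=\rho\eta\|a\|\|b\|+\rho\sqrt{r\xi}\,\big(\|a\|+\|b\|\big)+\frac{\rho r\xi}{\eta}
\ \lesssim\ \delta w. \tag{14}
$$
To check the inequality, note from (13) that at least one of $\eta\|a\|$ and $\eta\|b\|$ is $\lesssim\sqrt{\mu r}$. The first two terms are therefore $\lesssim\rho\sqrt{\mu r\xi}\,w\le\delta w$. For the third, (9b) and (13) give $\rho r\xi\lesssim\delta\max\{\sqrt{N_1}\|a\|,\sqrt{T_1}\|b\|\}\le\delta\eta w$.

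The next lemma contains all the spectral analysis that we need.

**Lemma 4.** *With high probability, the following statements hold.*

* **(a)** *Subspace:* $\|\widehat Q-Q\|\lesssim\rho$ and $\|A(I-\widehat Q)\|\lesssim\eta$.
* **(b)** *Projected noise:* $\|Qe\|\lesssim\eta\lambda_a$ and $\|(\widehat Q-Q)e\|\lesssim\rho\eta\lambda_a$.
* **(c)** *Weights:* $\widehat U_1$ has rank $r$, the balancing equation $\hat a^\top Y_a\widehat Q=x^\top\widehat Q$ holds, and $\|\hat a-a\|\lesssim\rho\lambda_a$.
* **(d)** *Residuals:* $\hat e=e+g+h$, where $\|g\|_\infty\lesssim\delta$ and $\|h\|\lesssim\rho\eta\lambda_a$.

See Section A.3.4 for the proof. Transposing the panel preserves the hypotheses and exchanges the two SVDs. The lemma therefore also holds with $A$ and $Y_a$ transposed and with $(Q,e,a,\widehat U_1,x)$ replaced by $(P,f,b,\widehat V_1,y)$, including in hatted symbols and in $\lambda_a$. We use both versions. In particular, $\|\hat a\|\lesssim\lambda_a$ and $\|\hat b\|\lesssim\lambda_b$.

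#### A.3.1 Proof of Lemma 1

By Lemma 4(a), we have $\|Qv\|\ge\|v\|/2$ for all $v$ in the range of $\widehat Q$. Since both projections have rank $r$, there is a vector $\tilde b$ in the range of $\widehat Q$ with $Q\tilde b=b$. It satisfies
$$
A\tilde b=Ab,\qquad\|\tilde b\|\le2\|b\|,\qquad\tilde b-b=(\widehat Q-Q)\tilde b.
$$
Applying the balancing equation to $\tilde b$ and using (4), we get
$$
\hat a^\top Ab+\hat a^\top E_a\tilde b=\hat a^\top Y_a\tilde b=x^\top\tilde b=M^\star_{i,t}+e^\top\tilde b.
$$
Since $\widehat M_{i,t}=\hat a^\top\widehat P(Ab+f)$ by (5), this yields the exact identity
$$
\boxed{\ \widehat M_{i,t}-M^\star_{i,t}=\hat a^\top\widehat Pf+e^\top\tilde b-\hat a^\top E_a\tilde b-\hat a^\top(I-\widehat P)Ab.\ } \tag{15}
$$
We compare the four terms with $a^\top f$, $e^\top b$, $a^\top E_ab$ and $0$, respectively. Using $Pa=a$,
$$
\begin{aligned}
|\hat a^\top\widehat Pf-a^\top f|&\le\|\hat a\|\,\|(\widehat P-P)f\|+\|\hat a-a\|\,\|Pf\|,\\
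|e^\top\tilde b-e^\top b|&\le\|(\widehat Q-Q)e\|\,\|\tilde b\|,\\
|\hat a^\top E_a\tilde b-a^\top E_ab|&\le\|E_a\|\,\big(\|\hat a-a\|+\|a\|\,\|\widehat Q-Q\|\big)\,\|\tilde b\|,\\
|\hat a^\top(I-\widehat P)Ab|&\le\big(\|\hat a-a\|+\|\widehat P-P\|\,\|a\|\big)\,\|(I-\widehat P)A\|\,\|b\|.
\end{aligned}
$$
The last line also uses $(I-\widehat P)^2=I-\widehat P$. By Lemma 4 and the bound $\|E_a\|\lesssim\eta$ from (11), each right-hand side is $\lesssim\rho\eta\lambda_a\lambda_b$, and hence $\lesssim\delta w$ by (14).

Finally, $a^\top E_ab$ is a fixed linear form in the noise. By (11), (13) and (9a), we have $|a^\top E_ab|\lesssim\sqrt\xi\,\|a\|\|b\|\lesssim\delta w$. ∎

#### A.3.2 Proof of Lemma 2

By (5), (6) and the triangle inequality,
$$
|\widehat\gamma_{i,t}^{1/2}-S|\le\|\hat a\circ\hat f-a\circ f\|+\|\hat b\circ\hat e-b\circ e\|.
$$
By symmetry it suffices to bound the second term. From (11) we have $\|e\|_\infty\lesssim\sqrt\xi\le\eta\lambda_a$, and Lemma 4(d) gives $\|g\|_\infty\lesssim\delta\le\eta\lambda_a$. Writing
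$$
\hat b\circ\hat e-b\circ e=b\circ g+(\hat b-b)\circ(e+g)+\hat b\circ h,
$$
we conclude from Lemma 4(c), Lemma 4(d) and (14) that
$$
\|\hat b\circ\hat e-b\circ e\|
\le\|b\|\,\|g\|_\infty+\|\hat b-b\|\,\|e+g\|_\infty+\|\hat b\|\,\|h\|
\lesssim\delta w+\rho\eta\lambda_a\lambda_b\lesssim\delta w.
$$
∎

#### A.3.3 Proof of Lemma 3

Let $X_j$ be the coordinates of $(a\circ f,\ b\circ e)$, so that $Z=\sum_jX_j$ and $S^2=\sum_jX_j^2$. These variables are independent and centered. Their standard deviations $\tau_j$ satisfy $\|X_j\|_{\psi_2}\le K\tau_j$ and $\sum_j\tau_j^2=\gamma^\star_{i,t}$. Since $|a_k|\le\|P\mathbf 1_k\|\,\|a\|$, and similarly for $b$, the bounds (13) and (9a) give
$$
\tau:=\max_j\tau_j\lesssim\frac{\delta w}{\sqrt\xi}\le\kappa\delta\sqrt{\gamma^\star_{i,t}/\xi}.
$$
The Berry–Esseen theorem [Fel71, Section XVI.5] now gives
$$
\sup_z|\mathbb P(W\le z)-\Phi(z)|
\lesssim\frac{\sum_j\mathbb E|X_j|^3}{(\gamma^\star_{i,t})^{3/2}}
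\lesssim\frac{\tau}{(\gamma^\star_{i,t})^{1/2}}\lesssim\kappa\delta.
$$
Next, $\|X_j^2-\tau_j^2\|_{\psi_1}\lesssim\tau_j^2$. By Bernstein's inequality [Ver18, Theorem 2.8.1], with high probability
$$
|S^2-\gamma^\star_{i,t}|
\lesssim\Big(\xi\sum_j\tau_j^4\Big)^{1/2}+\xi\tau^2
\le\tau\sqrt{\xi\gamma^\star_{i,t}}+\xi\tau^2
\lesssim\kappa\delta\,\gamma^\star_{i,t}.
$$
The second claim follows because $|\sqrt q-1|\le|q-1|$ for $q\ge0$. ∎

#### A.3.4 Proof of Lemma 4

Within this proof, we abbreviate the left submatrix as $Y=M+E\in\mathbb R^{N\times T_1}$. Thus $M=U^\star\Sigma^\star V_1^{\star\top}$, $Q_M=Q$ and $Q_Y=\widehat Q$.

By (8), we have $\eta/\rho=\gamma_r^\star\sqrt{N_1T_1/(NT)}$. Condition (7a) then gives
$$
s_r(A)\gtrsim\frac\eta\rho,\qquad s_r(M)\gtrsim\frac\eta\rho\sqrt{\frac N{N_1}},\qquad\|U_1^\star\|\lesssim\sqrt{\frac{N_1}N}.
$$
Since $\xi\le T_1$, the bound (11) gives $\|E_a\|\lesssim\eta$ and $\|E\|\lesssim\sqrt N+\sqrt{T_1}\lesssim\eta\sqrt{N/N_1}$. Therefore
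$$
\|E\|\lesssim\rho\,s_r(M)
\qquad\text{and}\qquad
\|U_1^\star\|\,\|E\|\lesssim\eta. \tag{16}
$$
In particular $\|E\|\le s_r(M)/4$, because $\rho$ is small.

We also use the vector $u=P_M\mathbf 1_i=U^\star U_{i,\cdot}^{\star\top}$. Since $\|u\|=\|U^\star_{i,\cdot}\|=\|U_1^{\star\top}a\|$, it satisfies
$$
M^\top(\mathbf 1_i-u)=0
\qquad\text{and}\qquad
\|E\|\,\|u\|\lesssim\eta\|a\|. \tag{17}
$$

**Proof of (a).** Weyl's inequality gives $\|Y(I-\widehat Q)\|=s_{r+1}(Y)\le\|E\|$. Applying (12) to the pair $(Y,M)$, we get
$$
\max\big\{\|P_Y-P_M\|,\ \|\widehat Q-Q\|\big\}\le\frac{2\|E\|}{s_r(M)}\lesssim\rho. \tag{18}
$$
Moreover $A=U_1^\star U^{\star\top}M$, so (16) gives
$$
\|A(I-\widehat Q)\|\le\|U_1^\star\|\,\|(Y-E)(I-\widehat Q)\|\le2\|U_1^\star\|\,\|E\|\lesssim\eta.
$$

**Proof of (b).** Let $Y'=Y-\mathbf 1_ie^\top=M+E'$ be the matrix with the noise in row $i$ set to zero, and put $P'=P_{Y'}$ and $Q'=Q_{Y'}$. Since $\|E'\|\le\|E\|$, the argument for (18) gives $\|Q'-Q\|\lesssim\rho$. The matrix $Q'-Q$ has rank at most $2r$ and is independent of $e$. Hence (11) yields
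$$
\|Qe\|\lesssim\sqrt{r\xi}\le\eta\lambda_a
\qquad\text{and}\qquad
\|(Q'-Q)e\|\lesssim\sqrt{r\xi}\,\|Q'-Q\|\lesssim\rho\eta\lambda_a.
$$
In particular, $\|Q'e\|\lesssim\eta\lambda_a$.

It remains to bound $(\widehat Q-Q')e$. By (17) and the fact that $E'^\top\mathbf 1_i=0$,
$$
s_r(Y')\,\|P'(\mathbf 1_i-u)\|\le\|Y'^\top(\mathbf 1_i-u)\|=\|E'^\top u\|\le\|E\|\,\|u\|.
$$
As $s_r(Y')\ge\|E\|$, it follows that $\|P'\mathbf 1_i\|\le2\|u\|$. Now apply (12) to the pair $(Y,Y')$, whose difference is $\mathbf 1_ie^\top$. The denominator is at least $s_r(M)-2\|E\|\ge s_r(M)/2$. Using $\|e\|\le\|E\|$, followed by (16) and (17), we obtain
$$
\|(\widehat Q-Q')e\|\le\|\widehat Q-Q'\|\,\|E\|
\le\frac{2\|E\|}{s_r(M)}\max\big\{2\|u\|\,\|E\|,\ \|Q'e\|\big\}
\lesssim\rho\eta\lambda_a.
$$

**Proof of (c).** Let $B=Y_a\widehat Q=\widehat U_1\Sigma_{\rm left}V_{\rm left}^\top$. By part (a),
$$
\|B-A\|\le\|E_a\|+\|A(I-\widehat Q)\|\lesssim\eta\lesssim\rho\,s_r(A).
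$$
Weyl's inequality then gives $s_r(B)\ge s_r(A)/2$. Thus $\widehat U_1$ has rank $r$ and the same column space as $B$. By definition (2), the vector $\hat a$ lies in this space and $\hat a^\top\widehat U_1=\widehat U_{i,\cdot}$. Multiplying on the right by $\Sigma_{\rm left}V_{\rm left}^\top$ gives $\hat a^\top B=x^\top\widehat Q$, which is the balancing equation.

Let $A^\dagger$ be the pseudo-inverse of $A$, so that $a=AA^\dagger a$. Using (4), we have
$$
B^\top(\hat a-a)=\widehat Q(e-E_a^\top a),
\qquad
(I-P_B)(\hat a-a)=(I-P_B)(B-A)A^\dagger a.
$$
The first identity controls the component of $\hat a-a$ in the column space of $B$, and the second controls the orthogonal component. Since $\|\widehat Qe\|\lesssim\eta\lambda_a$ by part (b),
$$
\|\hat a-a\|\le\frac{\|\widehat Qe\|+\|E_a\|\,\|a\|}{s_r(B)}+\frac{\|B-A\|\,\|a\|}{s_r(A)}
\lesssim\frac{\eta\lambda_a}{s_r(A)}\lesssim\rho\lambda_a.
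$$

**Proof of (d).** By (17), we have $x=Y^\top\mathbf 1_i=(e-E^\top u)+Y^\top u$. Applying $I-\widehat Q$ gives $\hat e=e+g+h$, where
$$
g=-Qe-(I-Q)E^\top u,
\qquad
h=(Q-\widehat Q)(e-E^\top u)+(I-\widehat Q)Y^\top u.
$$
Each coordinate $g_s$ is a sum of two fixed linear forms in the noise. Their coefficient vectors have norms at most $\|Q\mathbf 1_s\|\lesssim\sqrt{\mu r/T_1}$ and $\|u\|\le\sqrt{\mu r/N}$. Hence (11) and (9a) give $\|g\|_\infty\lesssim\delta$.

The first term of $h$ has norm $\lesssim\rho\eta\lambda_a$ by parts (a) and (b) and by (17). For the second term, the SVD of $Y$ gives $(I-\widehat Q)Y^\top=(I-\widehat Q)Y^\top(I-P_Y)$, while $(I-P_Y)u=(P_M-P_Y)u$. By (17) and (18),
$$
\|(I-\widehat Q)Y^\top u\|\le\|E\|\,\|P_Y-P_M\|\,\|u\|\lesssim\rho\eta\lambda_a.
$$
This proves Lemma 4, and with it Theorem 2. ∎
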